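# Which Minimizer Does a Non-Monotone Self-Adaptive Trust Region Method Find?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that the averaging weights of a non-monotone trust region method decide which minimizers it can approach. We consider a smooth function whose minimizers form a Morse–Bott manifold and whose initial level set is bounded and has no other stationary point. The method uses the model matrix $bI$, moderate backtracking, and rare, vanishing random perturbations of the model gradient. Let the reference value be the mean of all past function values. Then, from every non-optimal starting point, almost surely one of two things happens. Either the sharpness (the largest Hessian eigenvalue) is asymptotically at most $2b$, or it converges and every limit point is a critical point of the sharpness on the manifold. No eigenvalue gap is assumed. With the usual weights, bounded away from one, there is no such selection: a run started near any minimizer converges near it. For deep factorization of an invertible matrix, with $b$ small and a start near any exact factorization, the averaged method approaches the globally flattest factorizations with high probability.

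**Keywords:** unconstrained optimization, trust region method, non-monotone technique, flat minima, edge of stability.

## 1. INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is smooth and may have a continuum of minimizers. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A trust region method obtains a trial step $d_k$ from

$$\min\ q_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\Delta_k.\tag{1.2}$$

It accepts the step if

$$D_k-f(x_k+d_k)\ge c_0\,\big(q_k(0)-q_k(d_k)\big),\tag{1.3}$$

and otherwise multiplies the radius by $c_2<1$. The monotone method takes $D_k=f_k$.

In 1986, Grippo et al. [2] replaced $f_k$ in a line search by a maximum of recent values. Deng et al. [3] carried this idea over to trust regions. Zhang and Hager [4] used an average instead, and in 2008 Gu and Mo [5] adopted the recursion

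$$D_0=f_0,\qquad D_k=\eta_kD_{k-1}+(1-\eta_k)f_k.\tag{1.4}$$

The paper [1] combines (1.4) with the self-adaptive radius of Cui and Wu [6]. After every accepted step, the radius is reset to at least $c_3\|g_{k+1}\|$, where $c_3=\|d_k\|^2/d_k^TB_{k+1}d_k$. The conclusion of [1] is $\liminf\|g_k\|=0$, for weights $\eta_k\le\eta_{\max}<1$.

The monotone method has the same guarantee, so this leaves open what the two devices change. We show that together they can change the answer that the method returns. The average stores a slack $D_k-f_k$, and the reset of the radius keeps spending it on oscillations. These oscillations push the iterates along the set of minimizers in a direction that lowers the *sharpness*

$$\lambda(x)=\lambda_{\max}(\nabla^2f(x)).$$

Drift of this kind has been studied in machine learning. In 2021, Cohen et al. [7] observed that gradient descent with step size $\alpha$ often runs at the *edge of stability* $\alpha\lambda\approx2$. Damian et al. [8] explained this through the cubic Taylor term. In 2022, Arora et al. [9] proved that normalized gradient descent, with small injected noise, follows a sharpness-reducing flow on a manifold of minimizers. Wen et al. [10] obtained a similar result for sharpness-aware minimization. Both results assume a simple largest eigenvalue and cover a bounded interval of rescaled time as the step size tends to zero. The central flows of [11] allow several unstable directions but are derived heuristically. Triggiano [12] justifies such flows for a stochastic model and for a structured class of functions.

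More recently, Josz [13] studied normalized gradient descent with slowly diminishing steps when a suitable Lyapunov function exists. Caporali et al. [14] used Polyak-type step sizes to reach flatter interpolating minima. Galli et al. [15] showed that large steps produced by line searches operate at the edge of stability.

Our results concern scalar models $B_k=bI$, parameters with $c_2(1-c_0)>2/3$, and Morse–Bott minimizers.

- **Long memory selects (Theorem 3.10).** Let $\eta_k=k/(k+1)$ and add rare random perturbations. Suppose that the level set is bounded and has no other stationary points. Almost surely, either $\limsup\lambda(x_k)\le2b$ or every limit point is critical for the sharpness.
- **Short memory does not (Theorem 4.1).** If $k(1-\eta_k)$ is eventually large enough, a run started near a given minimizer converges near it. Thus the transition lies at $1-\eta_k\asymp1/k$.
- **Extensions (Section 4).** We treat the unperturbed method when the largest eigenvalue is simple, and local starts on unbounded manifolds. The latter covers deep matrix factorization.

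We know of no earlier theorem that identifies the minimizers selected by a non-monotone acceptance test. Compared with [9, 10], Theorem 3.10 describes the limit of a single run with fixed parameters and allows eigenvalues to cross or coincide. The method needs neither the optimal value nor a step size schedule.

The drift calculation follows [8, 9]. The passage to a differential inclusion is in the spirit of [16], and the use of Sard's theorem is in the spirit of [17]. The main new ingredient is Lemma 3.6. It shows that the acceptance test concentrates the oscillation at the top of the spectrum, although the step sizes vary irregularly. For the exact doubled Cauchy step on a quadratic, such alignment goes back to Raydan and Svaiter [18].

Section 2 states the algorithm. Section 3 proves the main theorem, Section 4 gives the further results, and Section 5 concludes.

## 2. ALGORITHM

We take the algorithm of [1] with $B_k=bI$, so that $c_3=1/b$. We allow $\eta_k\to1$, omit the stopping test, and add a rare perturbation, called a probe.

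**Algorithm 2.1**

**Step 1.** Choose $x_0$, $b>0$, $0<c_0<c_1<1$, $0<c_2<1$ and deterministic weights $\eta_k\in[0,1)$. Set $D_0=f_0$ and $k=k'=0$.

**Step 2.** Compute $g_k$ and $S_k=D_k-f_k$. If $(k-k')^8S_k\ge1$, call $k$ a *probe*, set $k'=k$, and put

$$\xi_k=\min\{S_k^{1/2},S_k^{15/16}\}\,v_k,$$

where $v_k$ is drawn independently and uniformly from the $2n$ signed coordinate vectors. Otherwise put $\xi_k=0$. Let $\hat g_k=g_k+\xi_k$.

**Step 3.** If $k\ge1$ and the previous step satisfied (1.3) with $c_1$ in place of $c_0$, set $\Delta_k=\max\{\|\hat g_k\|/b,\ 4\|d_{k-1}\|\}$. Otherwise set $\Delta_k=\|\hat g_k\|/b$.

**Step 4.** Solve (1.2) with $\hat g_k$ in place of $g_k$. While (1.3) fails, replace $\Delta_k$ by $c_2\Delta_k$ and solve again.

**Step 5.** Set $x_{k+1}=x_k+d_k$, compute $D_{k+1}$ by (1.4), increase $k$ by one, and return to Step 2.

**Remark.** The accepted step is $d_k=-\alpha_k\hat g_k$ with $0<\alpha_k\le1/b$; we put $\alpha_k=1/b$ if $\hat g_k=0$. The predicted reduction of a trial step $-\alpha\hat g_k$ lies between $\frac12\alpha\|\hat g_k\|^2$ and $\alpha\|\hat g_k\|^2$. Hence

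$$f_{k+1}\le D_k-\tfrac12c_0\alpha_k\|\hat g_k\|^2.\tag{2.1}$$

By Step 3, the first trial always has $\alpha=1/b$. So if $\alpha_k<1/b$, the value $\alpha_k'=\min\{1/b,\alpha_k/c_2\}$ was rejected, and

$$f(x_k-\alpha'_k\hat g_k)+c_0\alpha_k'\|\hat g_k\|^2>D_k.\tag{2.2}$$

We use no other property of the accepted steps. The results therefore also hold for Armijo backtracking along $-\hat g_k$ from $\alpha=1/b$ with reference value $D_k$.

## 3. GLOBAL CONVERGENCE

We assume (H1) and (H2) throughout, and (H3) where stated.

**(H1)** The function $f$ is $C^\infty$ and attains its minimum $f^*$. The set $M$ of global minimizers is a smooth embedded submanifold, and $\ker\nabla^2f(p)=T_pM$ for all $p\in M$ (the Morse–Bott condition).

**(H2)** $\nu:=c_2(1-c_0)>2/3$.

**(H3)** The level set $\{x:f(x)\le f_0\}$ is bounded and contains no stationary point outside $M$.

For $p\in M$ and a symmetric matrix $Z$, let $G(p,Z)\in T_pM$ be the gradient at $p$ of the restriction of $\operatorname{tr}(Z\nabla^2f(\cdot))$ to $M$. Put

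$$\partial\lambda(p)=\{G(p,Z):\ Z\succeq0,\ \operatorname{tr}Z=1,\ \operatorname{tr}(Z\nabla^2f(p))=\lambda(p)\}.$$

This is the Clarke subdifferential of $\lambda|_M$. We call $p$ *critical for the sharpness* if $0\in\partial\lambda(p)$. Equivalently, no direction tangent to $M$ lowers $\lambda$ to first order.

Write $\varepsilon_k=D_k-f^*$ and $w_k=1-\eta_k$.

**Lemma 3.1.** *The algorithm is well defined, and $f_{k+1}\le D_{k+1}\le D_k$. While $(x_k,D_k)$ stays in a bounded set, $\alpha_k$ is bounded away from zero.*

**Proof.** Suppose $S_k\ge0$. Let $L$ be a Lipschitz constant of $\nabla f$ on a ball containing $x_k$ and all trial points. Since $\|\xi_k\|^2\le S_k$, every trial value $\alpha\le\min\{2,1/(3L)\}$ satisfies

$$f(x_k-\alpha\hat g_k)\le f_k-\tfrac\alpha2\|\hat g_k\|^2+\tfrac\alpha2\|\xi_k\|^2+\tfrac{L\alpha^2}2\|\hat g_k\|^2\le D_k-\tfrac\alpha3\|\hat g_k\|^2.$$

By (H2), $c_0<1/3$, so such a trial is accepted. The remaining claims follow from (2.1) and (1.4) by induction. ∎

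**Lemma 3.2.** *If (H3) holds and $\sum w_k=\infty$, then $\varepsilon_k\to0$ and $\operatorname{dist}(x_k,M)\to0$.*

**Proof.** We have $D_k-D_{k+1}=w_{k+1}(D_k-f_{k+1})$, so $D_k-f_{k+1}\to0$ along a subsequence. Along it, (2.1) gives $\hat g_k\to0$ and $d_k\to0$. It follows in turn that $f_{k+1}-f_k$, $S_k$, $\xi_k$ and $g_k$ tend to zero. By (H3), $f_k\to f^*$ along the subsequence, and so $D_k\to f^*$ along it. Monotonicity of $D_k$ and compactness finish the proof. ∎

### Motion along the minimizers

Fix a compact set $K\subset M$. Near $K$, the nearest point projection $\pi$ onto $M$ is smooth. Put $p_k=\pi(x_k)$ and $z_k=x_k-p_k$.

Call $k$ *local* if $p_k\in K$, $\|z_k\|\le\bar r$ and $0<\varepsilon_k\le\bar\varepsilon$. Here $\bar r$, and then $\bar\varepsilon$, are sufficiently small constants. By (H1), a local index satisfies

$$\|z_k\|^2\asymp\|g_k\|^2\asymp f_k-f^*\le\varepsilon_k,\qquad\|d_k\|\le C\varepsilon_k^{1/2}.$$

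In particular $p_{k+1}$ is defined, and $k+1$ is local if $p_{k+1}\in K$ and $\varepsilon_{k+1}>0$.

Unless stated otherwise, the positive constants $c,C$ depend only on $f,K,b,c_0,c_2$, and not on the weights or the run. Define

$$\tau_k=\tfrac12\alpha_k\|z_k\|^2,\qquad Z_k=\frac{z_kz_k^T}{\|z_k\|^2},\qquad\sigma_k=\lambda(p_k)-\operatorname{tr}(Z_k\nabla^2f(p_k))\ge0,$$

with $Z_k=I/n$ if $z_k=0$.

**Lemma 3.3.** *If $k$ is local, then*

$$D_k-f_{k+1}\ge c\,\varepsilon_k,\qquad\varepsilon_{k+1}\le(1-cw_{k+1})\varepsilon_k,\tag{3.1}$$

$$p_{k+1}=p_k-\tau_kG(p_k,Z_k)+\zeta_k,\qquad\|\zeta_k\|\le C(\varepsilon_k^{3/2}+\|\xi_k\|).\tag{3.2}$$

**Proof.** By (2.1),

$$f_{k+1}-f^*\le C\|x_{k+1}-p_k\|^2\le C(\|\hat g_k\|^2+\|\xi_k\|^2)\le C(D_k-f_{k+1})+C\varepsilon_k^{15/8}.$$

Adding $D_k-f_{k+1}$ to both sides makes the left side $\varepsilon_k$. This gives the first part of (3.1), and (1.4) gives the second.

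Let $x'=p_k+(I-\alpha_k\nabla^2f(p_k))z_k$. By (H1), $x'-p_k$ is normal to $M$ at $p_k$, so $\pi(x')=p_k$. Taylor expansion gives

$$x_{k+1}-x'=-\tfrac12\alpha_k\nabla^3f(p_k)[z_k,z_k]+O(\|z_k\|^3+\|\xi_k\|).$$

Between $x'$ and $x_{k+1}$, the derivative of $\pi$ differs by $O(\varepsilon_k^{1/2})$ from the orthogonal projector onto $T_{p_k}M$. This proves (3.2). ∎

### The oscillation across the minimizers

For a local index $i$, put

$$h=\varepsilon_i^{1/2},\qquad N=N_i=\lceil h^{-1/2}\rceil,\qquad\ell=\lceil\log^2h\rceil.$$

If $i,\dots,i+N-1$ are all local, we call them the *window at $i$*. The window is *steady* if $\varepsilon_{i+N}\ge(1-h^{1/4})\varepsilon_i$. The symbol $o(1)$ denotes a quantity that tends to zero with $\varepsilon_i$, uniformly over runs and indices.

In a window we freeze the Hessian and write

$$H=\nabla^2f(p_i),\qquad\bar\lambda=\lambda(p_i),\qquad y_k=\frac{H^{1/2}(x_k-p_i)}{\sqrt2\,h},\qquad s_k=\alpha_k\bar\lambda.$$

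The vector $y_k$ lies in the range of $H$, where the eigenvalues of $H$ are uniformly positive. Fix $\omega\in(4/3,2\nu)$, and let

$$\varphi(t)=(1-t)^2+2c_0t=1+t\big(t-2(1-c_0)\big).$$

**Lemma 3.4.** *Over any set of at most $N$ consecutive local indices starting at $i$,*

$$\sum\|\zeta_k\|\le CNh^{17/8},\qquad\sum(\varepsilon_k+\tau_k)\le CNh^2.\tag{3.3}$$

*In a steady window with $\bar\lambda\ge2b$, we have $\|y_k\|^2\le1+o(1)$, $s_k\ge\omega$, and*

$$y_{k+1}=(I-\alpha_kH)y_k+r_k,\qquad r_k=-\frac{\alpha_kH^{1/2}\xi_k}{\sqrt2\,h}+O(h),\qquad\sum\|r_k\|\le Ch^{1/2}.\tag{3.4}$$

*If also $\alpha_k<1/b$, then*

$$y_k^T\varphi(\alpha_k'H)y_k\ge1-o(1).\tag{3.5}$$

**Proof.** Since $S_k\le h^2$, probes are at least $h^{-1/4}$ apart and have size at most $h^{15/8}$. Hence $\sum\|\xi_k\|\le CNh^{17/8}$, and (3.3) follows.

In particular $\|p_k-p_i\|\le Ch^{3/2}$, and all trial points $x$ lie within $Ch$ of $p_i$. At these points,

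$$\nabla f(x)=H(x-p_i)+O(h^2),\qquad f(x)-f^*=\tfrac12(x-p_i)^TH(x-p_i)+O(h^3).$$

This gives (3.4) and the bound on $\|y_k\|$. Subtracting $f^*$ from (2.2), dividing by $h^2$ and using steadiness gives (3.5).

If $\alpha_k=1/b$, then $s_k\ge2>\omega$. Otherwise suppose $s_k<\omega$. Then $\alpha_k'\bar\lambda\le\omega/c_2<2(1-c_0)$. As $\alpha_k'$ is bounded below, $\varphi(\alpha_k'H)\preceq(1-c)I$ on the range of $H$. This contradicts (3.5). ∎

Let $u=u(p_i)$ be a measurably chosen unit eigenvector of $H$ for $\bar\lambda$. A window is *seeded* if some index $j\in[i,i+h^{-3/8}]$ satisfies $|u^Ty_j|\ge h^{15/16}$ and none of $j,\dots,j+2\ell$ is a probe. Call $i$ *unlucky* if it starts a steady window that has $\bar\lambda\ge2b$ and is not seeded.

**Lemma 3.5.** *For each index $i$ and each number $a>0$,*

$$\mathbb P(i\text{ is unlucky and }\varepsilon_i\le a)\le C\exp(-ca^{-1/16}).$$

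**Proof.** Call a probe $k>i$ favourable if $|u^Tv_k|\ge n^{-1/2}$ and $(u^Tv_k)(u^Ty_k)\ge0$. Given the past, each probe is favourable with probability at least $1/(2n)$.

In a steady window, (3.1) gives, for $k>i$,

$$S_k=(D_{k-1}-f_k)-(D_{k-1}-D_k)\ge ch^2.$$

So at least $\lfloor ch^{-1/8}\rfloor$ probes occur in $(i,i+h^{-3/8}-1]$, each of size at least $ch^{15/8}$. By (3.4),

$$u^Ty_{k+1}=-(s_k-1)u^Ty_k-\frac{\alpha_k\bar\lambda^{1/2}}{\sqrt2\,h}\,u^T\xi_k+O(h).$$

Since $s_k>1$, the first two terms cannot have opposite signs at a favourable probe. Thus $|u^Ty_{k+1}|\ge ch^{7/8}\ge h^{15/16}$. The next probe is at least $h^{-1/4}>2\ell+1$ steps later, so the window is seeded.

Therefore an unlucky index requires that the first $\lfloor c\varepsilon_i^{-1/16}\rfloor$ probes after it all occur and are all unfavourable. The bound follows. ∎

**Lemma 3.6.** *Fix $\beta\in(0,1/2]$. Consider a steady seeded window with $\bar\lambda>(2+\beta)b$, and let $h$ be sufficiently small in terms of $\beta$. Every index $k\ge i+2h^{-3/8}$ of the window satisfies*

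$$\|z_k\|\ge ch,\qquad\sigma_k=o(1).$$

**Proof.** Since $\omega>4/3$, we can fix $\rho\in(0,1/2)$ such that all sufficiently small $\delta>0$ satisfy

$$\omega(1-\delta+\rho)\ge2,\qquad(1-\delta)(2+\beta)\ge2,\qquad\theta(3-4\delta)>1,\quad\text{where }\theta=(1-\delta)\omega-1.$$

Fix such a $\delta$, and note that $1/3<\theta<1$. In this proof constants may depend on $\beta$ and $\delta$, except for $\kappa$ below.

Let $T_k,V_k,W_k$ be the norms of the spectral components of $y_k$ in the three bands

$$[(1-\delta)\bar\lambda,\bar\lambda],\qquad(\rho\bar\lambda,(1-\delta)\bar\lambda),\qquad(0,\rho\bar\lambda].$$

Put $U_k=(T_k^2+V_k^2)^{1/2}$ and $\chi_k=(1-\delta)s_k-1\ge\theta$. Since $s_k\ge\omega$, we have $1-\rho s_k\le\chi_k$. Hence (3.4) gives

$$T_{k+1}\ge\chi_kT_k-\|r_k\|,\qquad V_{k+1}\le\chi_kV_k+\|r_k\|,\qquad U_{k+1}\le(s_k-1)U_k+\|r_k\|.\tag{3.6}$$

Call $k$ *short* if $s_k\le2+\beta$, and *long* if $s_k>4$. If $k$ is not short, then $\chi_k\ge1$.

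*(a) At a short step the upper bands are not small.* If $k$ is short, then $\alpha_k<1/b$, so (3.5) applies. On the bottom band, the eigenvalues of $\alpha_k'H$ are at most $5/(4c_2)<\frac{15}8(1-c_0)$. There $\varphi\le1-c$, with $c$ independent of $\beta$ and $\delta$.

On the other bands, convexity of $\varphi$ gives

$$\varphi\le\max\{1,\varphi(s_k/c_2)\}\le(2s_k/\omega-1)^2\le(\chi_k/\theta)^2.$$

For the second inequality, note that $\varphi(s/c_2)=1+s(s-2\nu)/c_2^2$. This is at most $1$ for $s\le2\nu$, and at most $(s/\nu-1)^2$ for $s\ge2\nu$. For the third, both affine functions of $s_k$ equal $1$ at $s_k=\omega$, and $(1-\delta)/\theta\ge2/\omega$. Therefore

$$1-o(1)\le(1-c)W_k^2+(\chi_k/\theta)^2U_k^2.\tag{3.7}$$

As $W_k^2\le1+o(1)$ and $\chi_k/\theta\le9/2$, every short index has $U_k\ge\kappa$. Here $\kappa\in(0,1]$ is independent of $\beta$ and $\delta$.

*(b) The middle band disappears.* Let $j$ be the index in the definition of a seeded window. For $j\le k\le j+2\ell$, we have $\|r_k\|\le Ch$. Put $P_k=\prod_{t=j}^{k-1}(s_t-1)$.

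We claim that $P_k\ge\kappa/9$ in this range. If this holds up to $k$, then (3.6) gives

$$U_k\le P_k(U_j+C\ell h)\le3P_k.$$

If $k$ is short, then $P_{k+1}\ge P_k/3\ge U_k/9\ge\kappa/9$. Otherwise $P_{k+1}\ge P_k$. This proves the claim.

The component along $u$ now satisfies $|u^Ty_k|\ge P_k(h^{15/16}-C\ell h)$. Since $y_k$ is bounded, $P_k\le Ch^{-15/16}$. Also $\chi_k\le(1-\delta)(s_k-1)$, so

$$V_k\le P_k\big(2(1-\delta)^{k-j}+C\ell h\big)=o(1)\qquad(j+\ell\le k\le j+2\ell).$$

Some $m\in[j+\ell,j+2\ell)$ is short, because otherwise $P_{j+2\ell}\ge(\kappa/9)(1+\beta)^\ell$ would exceed $Ch^{-15/16}$. At this index $V_m=o(1)$ and $T_m\ge\kappa/2$.

*(c) This state persists.* Let $t\ge m$ and suppose $V_t\le T_t$. If $t$ is short, then $T_t\ge\kappa/2$, so $T_{t+1}\ge\kappa/6-\|r_t\|$. Otherwise $T_{t+1}\ge T_t-\|r_t\|$. While $T_t\ge\kappa/7$, (3.6) also gives

$$V_{t+1}/T_{t+1}\le V_t/T_t+C\|r_t\|.$$

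Since $\sum\|r_t\|=o(1)$, induction shows that

$$T_k\ge\kappa/7,\qquad V_k=o(1)\qquad(m\le k\le i+N).\tag{3.8}$$

*(d) The bottom band disappears.* Since $4\rho<2$, every index $t$ that is not long satisfies

$$W_{t+1}\le(1-c)W_t+\|r_t\|.\tag{3.9}$$

Let $k<k''$ be consecutive long indices, both at least $m$. For $k<t\le k''$, (3.9) gives $W_t\le W_{k+1}+o(1)$. Hence $1-W_t^2\ge T_{k+1}^2-o(1)$. If $t$ is short, then (3.6)–(3.8) yield

$$T_{t+1}\ge\theta T_{k+1}-o(1).$$

Over consecutive indices that are not short, $T$ loses at most $o(1)$ in total. Consequently

$$T_{k''}\ge\theta T_{k+1}-o(1)\ge\theta(3-4\delta)T_k-o(1).$$

We have $\theta(3-4\delta)>1$ and $\kappa/7\le T_k\le2$. So the number of long indices from $m$ on is bounded by a constant. At each of them, $W_{t+1}\le CW_t+\|r_t\|$. Together with (3.9), this gives

$$W_k\le C(1-c)^{k-m}+Ch^{1/2}=o(1)\qquad(k\ge m+\ell).$$

Finally, $m+\ell\le i+2h^{-3/8}$. Since $z_k$ is normal at $p_k$ and $\|p_k-p_i\|\le Ch^{3/2}$, we have $z_k=\sqrt2\,hH^{-1/2}y_k+o(h)$, with the inverse taken on the range of $H$. Thus $\|z_k\|\ge ch$ and $\sigma_k\le\delta\bar\lambda+o(1)$. As $\delta$ is arbitrarily small, the lemma follows. ∎

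### The limiting flow

A *regular stretch* is a set $\{i,\dots,j-1\}$ of local indices, none of which is unlucky. Its *duration* is $\sum\tau_k$.

**Lemma 3.7.** *Fix $\beta\in(0,1/2]$. On a regular stretch with $\lambda(p_k)>(2+\beta)b$ throughout, as $\varepsilon_i\to0$,*

$$\sum(\tau_k\sigma_k+\|\zeta_k\|)\le o(1)\Big(1+\sum\tau_k\Big),\qquad\sum\tau_k\ge c\sum\varepsilon_k-o(1).$$

**Proof.** Cut the stretch into consecutive windows and a final incomplete piece. Every steady window is seeded. By Lemma 3.6 and (3.3), in such a window

$$\sum\tau_k\ge cNh^2\ge c\sum\varepsilon_k,\qquad\sum(\tau_k\sigma_k+\|\zeta_k\|)=o(Nh^2).$$

Any other piece, starting at level $\varepsilon$, contributes at most $C\varepsilon^{3/4}$ to each sum, by (3.3). A window that is not steady ends at a level $\varepsilon'<\varepsilon-\varepsilon^{9/8}$. By concavity,

$$\varepsilon^{3/4}\le\tfrac85\big(\varepsilon^{5/8}-(\varepsilon')^{5/8}\big).$$

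These bounds telescope, so all the other pieces together contribute $O(\varepsilon_i^{5/8})$. ∎

**Lemma 3.8.** *Take a sequence of stretches as in Lemma 3.7, possibly from different runs, with $\varepsilon_i\to0$ and durations tending to $t_*\in(0,\infty]$. For each stretch, let $\Gamma(t)$ take the values $p_i,p_{i+1},\dots$ for successive times $\tau_i,\tau_{i+1},\dots$. A subsequence of these curves converges locally uniformly to a Lipschitz curve $\gamma:[0,t_*)\to K$, with $\gamma(0)=\lim p_i$. For almost every $t$,*

$$\gamma'(t)\in-\partial\lambda(\gamma(t)),\qquad\frac d{dt}\lambda(\gamma(t))=-\|\gamma'(t)\|^2.\tag{3.10}$$

**Proof.** Define a step function $Z(t)$ from the matrices $Z_k$ in the same way. By (3.2) and Lemma 3.7, uniformly on compact subintervals,

$$\Gamma(t)=p_i-\int_0^tG(\Gamma(s),Z(s))\,ds+o(1).$$

The integrands are bounded. Along a subsequence, $\Gamma\to\gamma$ locally uniformly and $Z\to\bar Z$ weak-$*$. Almost everywhere, $\bar Z\succeq0$ and $\operatorname{tr}\bar Z=1$. Since $G$ is linear in its second argument, $\gamma'=-G(\gamma,\bar Z)$.

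By Lemma 3.7, the nonnegative function $\lambda(\gamma)-\operatorname{tr}(\bar Z\nabla^2f(\gamma))$ has integral zero. This proves the inclusion.

For almost every $t$, the function

$$s\mapsto\lambda(\gamma(s))-\operatorname{tr}\big(\bar Z(t)\nabla^2f(\gamma(s))\big)$$

is nonnegative, vanishes at $s=t$, and is differentiable there. Its derivative at $t$ is therefore zero. This is the identity in (3.10). ∎

**Lemma 3.9.** *For every $\delta>0$ there is $\hat\varepsilon>0$ such that every regular stretch $\{i,\dots,j-1\}$ with $\varepsilon_i\le\hat\varepsilon$, of any length, satisfies*

$$\lambda(p_j)\le\max\{\lambda(p_i),2b\}+\delta.$$

**Proof.** Suppose that $0\in\partial\lambda(p)$, with corresponding matrix $Z$. Consider the smooth function $\operatorname{tr}(Y^T\nabla^2f(p)Y)$ of $(p,Y)\in M\times\{\|Y\|_F=1\}$. The point $(p,Z^{1/2})$ is critical for it, because $Z^{1/2}$ is a maximizer in $Y$ and $G(p,Z)=0$. By Sard's theorem, the critical values of the sharpness have measure zero.

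If the lemma fails, there are regular stretches with $\varepsilon_i\to0$ and numbers $2b<a<a'$ such that $\lambda(p_i)<a$ and $\lambda(p_j)>a'$. We may choose $a$ not to be a critical value.

Move $i$ to the last index of the stretch with $\lambda(p_i)\le a$. Single increments of $p_k$ tend to zero, so $\lambda(p_i)\to a$, and Lemma 3.7 applies. By (3.2) and that lemma, the durations are bounded away from zero.

Lemma 3.8 gives a curve with $\lambda(\gamma(t))\ge a=\lambda(\gamma(0))$. By (3.10), $\gamma$ is constant and $0\in\partial\lambda(\gamma(0))$. This contradicts the choice of $a$. ∎

We can now prove the main result. Its weights satisfy, for some $a_0>0$,

$$\frac{a_0}{k+1}\le1-\eta_k\le\frac1{k+1}\qquad(k\ge1).\tag{3.11}$$

Equality on the right makes $D_k$ the mean of $f_0,\dots,f_k$.

**Theorem 3.10.** *Suppose that (H1)–(H3) and (3.11) hold, and let $x_0\notin M$. Then $\operatorname{dist}(x_k,M)\to0$ and $f_k-f^*=O(k^{-c})$ for some $c>0$. Almost surely, one of the following holds.*

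*(i) $\limsup\lambda(x_k)\le2b$.*

*(ii) $\lambda(x_k)$ converges to some $\lambda_\infty>2b$, and every limit point of $\{x_k\}$ is critical for the sharpness on $M$. Moreover, $\liminf k(f_k-f^*)>0$, and*

$$\frac{d_k^T(g_{k+1}-g_k)}{\|d_k\|^2}\to\lambda_\infty,\qquad\frac1k\sum_{j=k}^{2k-1}\log(\alpha_j\lambda_\infty-1)\to0.\tag{3.12}$$

*In particular, (ii) holds almost surely if $2b<\min_M\lambda$.*

The second limit in (3.12) is the edge of stability condition $\alpha\lambda-1=1$, in geometric mean.

**Proof.** Take $K=M$, which is compact by (H3). Since $f_k\ge f^*$, we have $\varepsilon_k\ge\eta_k\varepsilon_{k-1}$, and so

$$\varepsilon_k\ge\varepsilon_0/(k+1).\tag{3.13}$$

By Lemma 3.2, all large indices are local. By (3.1) and (3.11), eventually $\varepsilon_k\le k^{-c}$, with a deterministic $c>0$ that depends also on $a_0$. Lemma 3.5 and the Borel–Cantelli lemma show that almost surely only finitely many indices are unlucky. The rest of the proof is deterministic.

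By Lemma 3.9, the sequence $\max\{\lambda(p_k),2b\}$ has equal upper and lower limits. If the limit is $2b$, we are in case (i). Otherwise $\lambda(p_k)\to\lambda_\infty>2b$.

In that case, Lemma 3.7 and (3.13) give $\sum\tau_k=\infty$. Let $\bar p$ be a limit point. Apply Lemma 3.8 to stretches whose first points tend to $\bar p$ and whose durations tend to infinity. The limit curve has $\lambda(\gamma(t))\equiv\lambda_\infty$. By (3.10), it is constant and $0\in\partial\lambda(\bar p)$.

It remains to prove the last assertions of (ii). By (3.13), $N_k=O(k^{1/4})$. Within $N_k$ indices of $k$, the level $\varepsilon$ therefore changes by a factor $1+O(k^{-3/4})$. So all late windows are steady, and $N$ changes by a factor $1+o(1)$ across them.

Every large $k$ is thus near the middle of the window at $k-\lfloor N_k/2\rfloor$. Lemma 3.6 gives $f_k-f^*\asymp\varepsilon_k$ and $\sigma_k\to0$. With (3.13), this yields the lower bound on $f_k-f^*$. It also yields

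$$\nabla^2f(p_k)z_k=\lambda_\infty z_k+o(\|z_k\|),\qquad d_k=-\alpha_k\lambda_\infty z_k+o(\|z_k\|).$$

The first limit in (3.12) follows. We also obtain

$$\frac{f_{k+1}-f^*}{f_k-f^*}=(\alpha_k\lambda_\infty-1)^2+o(1),$$

and eventually $\alpha_k\lambda_\infty-1\ge1/3$ by Lemma 3.4. Take logarithms and sum. Since $|\log(f_k-f^*)|=O(\log k)$, the second limit follows. ∎

## 4. FURTHER RESULTS

We first show that the long memory in (3.11) is needed.

**Theorem 4.1.** *Assume (H1) and (H2), and let $\bar p\in M$. There is $a_1>0$ with the following property. Suppose that $1-\eta_k\ge a_1/k$ for all large $k$, as happens when $\eta_k\le\eta_{\max}<1$. Then, with or without probes, every run started close enough to $\bar p$ converges to a point $x_\infty\in M$ with*

$$\|x_\infty-\bar p\|=O(\|x_0-\bar p\|).$$

**Proof.** Let $K$ be a compact neighbourhood of $\bar p$ in $M$. If some $\varepsilon_k$ vanishes, the run is constant from then on. While the indices are local, (3.1) gives $\varepsilon_k\le C'\varepsilon_0(k+1)^{-2}$, provided $a_1$ is large enough. Here $C'$ depends on the weights. By (3.2),

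$$\sum\|p_{k+1}-p_k\|\le C\sum\varepsilon_k^{15/16}=O(\varepsilon_0^{15/16})=O(\|x_0-\bar p\|^{15/8}).$$

So $p_k$ never leaves $K$ and converges, while $z_k\to0$. ∎

A symmetry of $f$ can confine the unperturbed iterates to a subspace orthogonal to the top eigenvector, which is why we use probes. When the largest eigenvalue is simple, asymptotic orthogonality and exact termination are the only obstructions.

**Theorem 4.2.** *Under the assumptions of Theorem 3.10, run the algorithm without probes. Suppose that $\lambda(p)$ is simple and exceeds $2b$ at every $p\in M$, and that $g_k\ne0$ for all $k$. Then either $u(p_k)^Tg_k/\|g_k\|\to0$, or conclusion (ii) of Theorem 3.10 holds. If $M$ has codimension one, (ii) holds.*

**Proof.** Only Lemma 3.5 needs probes to occur. As in the proof of Theorem 3.10, all late windows are steady. Suppose that the first alternative fails. It suffices to show that all late windows are seeded.

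Write $a_k=|u(p_k)^Tz_k|$, and let $a_k^\perp$ be the norm of the part of $z_k$ orthogonal to $u(p_k)$. For some $R\ge1$, we have $0<a_k$ and $a_k^\perp\le Ra_k$ infinitely often.

If $\|z_k\|^2\le c\,\varepsilon_k$ with $c$ small, the first trial is accepted. Writing $\lambda_2$ for the second largest Hessian eigenvalue (zero if $n=1$), we then have

$$a_{k+1}\ge\Big(\frac{\lambda(p_k)}b-1\Big)a_k-C\|z_k\|^2,\qquad a^\perp_{k+1}\le\max\Big\{1,\frac{\lambda_2(p_k)}b-1\Big\}a_k^\perp+C\|z_k\|^2.$$

The first multiplier exceeds the second uniformly on $M$. So, for large $k$, such steps preserve $a_k^\perp\le Ra_k$ and increase $a_k$ by a fixed factor. Since $z_k\to0$, they cannot continue forever. Hence $a_i\ge c'\varepsilon_i^{1/2}$ for infinitely many $i$, with some $c'>0$.

Call $i$ *excited* if its window is seeded with $j=i$. We have found arbitrarily large excited indices. By Lemma 3.6 and simplicity of $\lambda$, if $i$ is large and excited, then so is every index in $[i+N_i/4,i+N_i)$.

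Suppose $k\ge i+N_i$ is the first later index that is not excited. Since $N$ is nondecreasing and changes by a factor $1+o(1)$ across windows, the index $k-\lfloor N_k/2\rfloor$ lies in $[i+N_i/4,k)$. It is therefore excited, and $k$ is near the middle of its window. So $k$ is excited, a contradiction.

In codimension one, $u(p_k)$ spans the normal space, so the first alternative is impossible. ∎

Next we drop (H3), which allows $M$ to be unbounded.

**Theorem 4.3.** *Assume (H1), (H2) and (3.11). Let $\bar p\in M$, and suppose that $K=\{p\in M:\lambda(p)\le\Lambda\}$ is compact for some $\Lambda>\max\{\lambda(\bar p),2b\}$. As $x_0\to\bar p$ with $x_0\notin M$, the probability tends to one that the iterates are bounded, approach $M$, and satisfy (i) or (ii) of Theorem 3.10.*

**Proof.** On the initial stretch of local indices, (3.1) gives $\varepsilon_k\le C\varepsilon_0(k+1)^{-c}$, with constants depending also on $a_0$. By Lemma 3.5, the probability that this stretch contains an unlucky index is at most

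$$C\sum_{k\ge0}\exp\big(-c'\varepsilon_0^{-1/16}(k+1)^{c/16}\big).$$

This tends to zero with $\varepsilon_0$. Outside this event, Lemma 3.9 shows inductively that $\lambda(p_k)<\Lambda$ for all $k$, if $x_0$ is close enough to $\bar p$. So every index is local and $\varepsilon_k\to0$. The deterministic part of the proof of Theorem 3.10 now applies. ∎

**Corollary 4.4.** *Let $A$ be an invertible matrix, let $J\ge2$, and consider*

$$f(X_1,\dots,X_J)=\tfrac12\|X_J\cdots X_1-A\|_F^2$$

*with square factors. Put $\lambda^*=\min_M\lambda$. Assume (H2), (3.11) and $2b<\lambda^*$, and let $\bar p$ be any exact factorization. As $x_0\to\bar p$ with $x_0\notin M$, the probability that $f_k\to0$ and $\lambda(x_k)\to\lambda^*$ tends to one.*

**Proof.** On $M$ all factors are invertible, so the product map is a submersion and (H1) holds. Write $X_{>j}=X_J\cdots X_{j+1}$ and $X_{<j}=X_{j-1}\cdots X_1$. On $M$,

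$$\lambda=\max_{\|E\|_F=1}\sum_j\|X_{>j}^TEX_{<j}^T\|_F^2.\tag{4.1}$$

Thus $\|X_{>j}\|\,\|X_{<j}\|\le\sqrt\lambda$ in the operator norm. A bound on $\lambda$ bounds every $X_j^{-1}=X_{<j}A^{-1}X_{>j}$, and then every $X_j=X_{>j}^{-1}AX_{<j}^{-1}$. So the sublevel sets of $\lambda|_M$ are compact, and Theorem 4.3 applies. Case (i) is excluded by $2b<\lambda^*$.

It remains to show that a critical point $X$ of the sharpness has $\lambda(X)=\lambda^*$. Every point of $M$ has factors $Q_jX_jQ_{j-1}^{-1}$, with $Q_j$ invertible and $Q_0=Q_J=I$. Write $Q_j=O_je^{Y_j}$ with $O_j$ orthogonal and $Y_j$ symmetric. The matrices $O_j$ do not affect (4.1).

Along the curve $X_j(t)=e^{tY_j}X_je^{-tY_{j-1}}$ in $M$, the $j$th term of (4.1) is

$$\|e^{-tY_j}X_{>j}^TEX_{<j}^Te^{tY_{j-1}}\|_F^2.$$

This is a nonnegative combination of exponentials in $t$, so $\lambda(X(t))$ is convex. Criticality gives $\lambda(X(t))\ge\lambda(X)-o(t)$. Hence $\lambda(X(1))\ge\lambda(X)$, and $X$ minimizes $\lambda$ on $M$. ∎

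Mulayoff and Michaeli [19] computed $\lambda^*$; in our normalization it is $J\|A\|^{2-2/J}$. For $A=I$, all positive Hessian eigenvalues coincide at the flattest point $X_j=I$. So even this basic example falls outside a theory that assumes an eigenvalue gap.

## 5. CONCLUSIONS

For scalar models, Morse–Bott minimizers and $c_2(1-c_0)>2/3$, the memory of the reference value governs which minimizers a non-monotone self-adaptive trust region method can approach. Near the minimizers, and where the sharpness exceeds $2b$, the probed iterates follow the subgradient flow of the sharpness. The time spent on this flow is comparable to $\sum(D_k-f^*)$. The sum is finite for the weights of [1]. It diverges for the plain average, which forces the limit points to be critical for the sharpness. The price is sublinear convergence of the function values.

In general we prove criticality, not local minimality, of the sharpness. Coarser backtracking, such as $c_2=1/2$, and non-scalar model matrices remain open.
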